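# A Short Proof of the Capacity Theorem for Entanglement-Breaking Channels With Unreliable Entanglement Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-shared entanglement raises communication rates, but it may never reach the receiver. Pereg determined the resulting tradeoff between the guaranteed and excess rates for finite-dimensional entanglement-breaking channels. We give a short proof of both directions of his theorem, without invoking any coding theorem. The converse removes the entangled resource at the outset and compares three entropies term by term. The direct part uses one sequence of binary tests and one union bound for both decoders.

## I. Introduction

Entanglement between a transmitter and a receiver can increase the rate of classical communication over a quantum channel. It also simplifies the theory. The assisted capacity has a single-letter formula [1], whereas the Holevo–Schumacher–Westmoreland expression for the unassisted capacity involves arbitrarily many channel uses [2]. In practice, entanglement distribution can fail without the transmitter knowing.

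Pereg, Deppe, and Boche [3] modeled this situation as communication with *unreliable* assistance. Alice encodes two messages. Bob must always recover the first, which is sent at the guaranteed rate $R$. If his share of the entanglement arrives, he must also recover the second, which is sent at the excess rate $R'$. They gave an achievable region and showed that its regularization is the capacity region. The model has since been extended to secret communication [4] and channel simulation [5].

An entanglement-breaking channel measures its input and prepares an output according to the outcome [6]. Shor [7] showed that its unassisted capacity needs no regularization, and Pereg [8] showed the same for the capacity region with unreliable assistance. To our knowledge, the only earlier proof of the latter theorem is the combination of [3] and [8]. Its direct part reduces to pure states and isometric encoders, and then uses random Heisenberg–Weyl operators and the quantum packing lemma. Its converse derives a sum-rate outer region with a quantum auxiliary system. A convexity lemma, a corollary, and an equivalence lemma identify that region with the achievable one, and a separate argument bounds the auxiliary dimensions.

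In this work, we give a simpler proof of the full theorem, in the same finite-dimensional setting.

* For the converse, we express the rates through three entropies that depend only on an input ensemble. Two of them are bounded by subadditivity and data processing. The third is matched exactly by erasing a classical variable with a suitable probability. No sum-rate region or reduction of quantum dimensions is needed.
* For the direct part, the excess message selects which block of entanglement Alice uses. Bob runs a list of binary tests, and the unassisted decoder is the first part of that list. The argument applies directly to mixed states and arbitrary encoders.

The tools are known, and our contribution is the way they are combined. Conditioning on past measurement outcomes is the central idea of the converse in [8], and goes back to [9, 10]. Our ensemble expression is closely related to Shor's formula for limited entanglement assistance [11]. Random erasure is a standard form of time sharing, and here it takes the place of the convexity argument in [8]. Selecting an entangled block is the position-based coding of Anshu, Jain, and Warsi [12]. It is combined with sequential decoding [13, 14] for reliable assistance in [15, Sec. 11.1.3].

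## II. Coding with Unreliable Assistance

### A. Notation, Information Measures, and Quantum Channels

All systems are finite-dimensional, all alphabets are finite, and all rates are nonnegative. Logarithms are to base 2. We write $[L]=\{1,\dots,L\}$ and $B^i=(B_1,\dots,B_i)$. The symbols $H$ and $I$ denote von Neumann entropy and quantum mutual information. Besides the chain rule and the law of large numbers, we use three textbook facts [16, 17].

* *Data processing.* $H(W|Z)$ cannot decrease when a channel acts on $Z$. This includes measuring or discarding part of $Z$.
* *Fano's inequality.* If $M$ is uniform on $[L]$ and a measurement of $Z$ recovers it with error probability at most $\delta$, then $I(M;Z)\ge(1-\delta)\log L-1$.
* *Fenchel–Eggleston–Carathéodory.* In a real affine space of dimension $k\ge1$, the convex hull of a compact connected set is compact, and each of its points is a convex combination of at most $k$ points of the set.

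For a channel $\mathcal N_{A\to B}$, fix an isometry $V_{A\to BE}$ with $\mathcal N(\rho)=\mathrm{Tr}_E[V\rho V^\dagger]$. Entropies involving $B$ or the environment $E$ are evaluated after applying $V$ to $A$.

The channel is *entanglement breaking* if $\mathcal N\otimes\mathrm{id}$ maps every state to a separable state. By [6], this is equivalent to having a finite representation

$$
\mathcal N(\rho)=\sum_y \langle a_y|\rho|a_y\rangle\,|b_y\rangle\langle b_y| ,
$$

where $\sum_y|a_y\rangle\langle a_y|=\mathbb 1$ and the $|b_y\rangle$ are unit vectors. For such a channel we take

$$
V=\sum_y \big(|b_y\rangle_B\otimes|y\rangle_E\big)\langle a_y| . \tag{1}
$$

Let $Y$ be the outcome of measuring $E$ in the basis $\{|y\rangle\}$. Given $Y=y$, the output is in the state $|b_y\rangle$, in product with all other systems. Hence *$Y$ can be obtained from $E$, and $B$ can be prepared from $Y$*, with the correct joint state with any reference system. This is the only property of entanglement-breaking channels that we use.

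### B. Coding and Channel Capacity

**Definition 1.** An $(L,L',n)$ code with unreliable entanglement assistance comprises a shared state $\Psi_{T_AT_B}$, encoding channels $\mathcal F^{m,m'}_{T_A\to A^n}$ for $(m,m')\in[L]\times[L']$, a POVM $\{D_{m,m'}\}$ on $B^nT_B$, and a POVM $\{D^*_m\}$ on $B^n$.

Write $\sigma^{m,m'}_{B^nT_B}=\big((\mathcal N^{\otimes n}\circ\mathcal F^{m,m'})\otimes\mathrm{id}\big)(\Psi)$. The error probabilities with and without assistance are

$$
P_{e|m,m'}=1-\mathrm{Tr}\big[D_{m,m'}\,\sigma^{m,m'}_{B^nT_B}\big],\qquad
P^*_{e|m,m'}=1-\mathrm{Tr}\big[D^*_{m}\,\sigma^{m,m'}_{B^n}\big].
$$

A pair $(R,R')$ is *achievable* if, for every $\delta>0$ and all large $n$, some code has $L\ge2^{n(R-\delta)}$, $L'\ge2^{n(R'-\delta)}$, and both error probabilities at most $\delta$ for every $(m,m')$. The slack in the rates is the usual convention for boundary points, as in [3, App. C]. The capacity region $\mathcal C_{\mathrm{EA*}}(\mathcal N)$ consists of all achievable pairs.

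## III. Results

Following [3, 8], let

$$
\mathcal R_{\mathrm{EA*}}(\mathcal N)=\bigcup\left\{(R,R'):\ \begin{aligned}R&\le I(X;B)_\omega\\ R'&\le I(G_2;B|X)_\omega\end{aligned}\right\}. \tag{2}
$$

The union runs over distributions $p_X$, states $\varphi_{G_1G_2}$, and channels $\mathcal F^{(x)}_{G_1\to A}$, with

$$
\omega_{XAG_2}=\sum_x p_X(x)\,|x\rangle\langle x|\otimes(\mathcal F^{(x)}\otimes\mathrm{id})(\varphi_{G_1G_2}). \tag{3}
$$

### A. Capacity Theorem

**Theorem 1** (Pereg [8]). *Every finite-dimensional entanglement-breaking channel $\mathcal N_{A\to B}$ satisfies*

$$
\mathcal C_{\mathrm{EA*}}(\mathcal N)=\mathcal R_{\mathrm{EA*}}(\mathcal N).
$$

We prove the theorem in Section IV B. The next three lemmas hold for every finite-dimensional channel.

### B. Equivalent Characterization

We first remove the quantum auxiliaries from (2). Let

$$
\mathcal S(\mathcal N)=\bigcup\left\{(R,R'):\ \begin{aligned}R&\le H(B)-H(B|X)\\ R'&\le H(B|X)+H(B|EX)\end{aligned}\right\}, \tag{4}
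$$

where the union runs over input ensembles $\omega_{XA}=\sum_x p_X(x)|x\rangle\langle x|\otimes\rho^x_A$. The sum of the two bounds is the rate expression in [11].

**Lemma 2.** *For every state $\sum_x p_X(x)|x\rangle\langle x|\otimes\rho^x_{AG}$,*

$$
I(G;B|X)\le H(B|X)+H(B|EX),
$$

*with equality if each $\rho^x_{AG}$ is pure.*

*Proof.* Fix $x$ and purify $\rho^x_{AG}$ by a system $G'$. The state of $BEGG'$ is pure, so

$$
-H(B|G)\le-H(B|GG')=H(BE)-H(E)=H(B|E).
$$

If $\rho^x_{AG}$ is pure, then $G'$ is trivial and equality holds. Add $H(B)$ and average over $x$. ∎

In particular, both bounds in (4) are nonnegative.

**Lemma 3** (Equivalence). $\mathcal R_{\mathrm{EA*}}(\mathcal N)=\mathcal S(\mathcal N)$.

*Proof.* Lemma 2 gives the inclusion $\subseteq$. For the reverse inclusion, take an ensemble and let $\psi^x_{A^{(x)}G^{(x)}}$ purify $\rho^x$. Set

$$
\varphi_{G_1G_2}=\bigotimes_x\psi^x_{A^{(x)}G^{(x)}},\qquad G_1=(A^{(x)})_x,\qquad G_2=(G^{(x)})_x .
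$$

Let $\mathcal F^{(x)}$ output $A^{(x)}$ and discard the rest of $G_1$. Given $X=x$, the input is $\rho^x$, and the factors of $G_2$ other than $G^{(x)}$ are in product with $G^{(x)}B$. By the equality case of Lemma 2, the bounds in (2) equal those in (4). ∎

**Remark 1.** Lemma 2 allows $G$ to be correlated with $X$, whereas (3) makes $G_2$ independent of $X$. The product state above, an analogue of the classical functional representation lemma [17, App. B], shows that the distinction does not affect the region. This also justifies the final substitution in the converse of [8], where the chosen $X$ and $G_2$ can be correlated.

### C. Single-Letterization

Let $d_A$ be the input dimension.

**Lemma 4.** *The region $\mathcal S(\mathcal N)$ is compact, and ensembles of at most $d_A^2+1$ states exhaust it.*

Theorem 1 requires only that the region be closed. The cardinality bound agrees with [3, 8] and comes from the same standard argument.

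## IV. Analysis

### A. Single-Letterization

We prove Lemma 4. The map $\rho_A\mapsto(\rho_A,H(B),H(B|E))$ is continuous. Its image is therefore a compact connected subset of a real affine space of dimension $(d_A^2-1)+2$. The convex hull $K$ of this image is exactly the set of triples

$$
\big(\omega_A,\ H(B|X),\ H(B|EX)\big)
$$

arising from ensembles. Thus $K$ is compact, and each of its points arises from at most $d_A^2+1$ states.

The two bounds in (4) are continuous functions $f,g\ge0$ on $K$. Hence $\mathcal S(\mathcal N)=\{(sf(k),tg(k)):k\in K,\ s,t\in[0,1]\}$ is compact. ∎

### B. Capacity Proof

#### Converse part

Let $(R,R')$ be achievable, fix $\delta\in(0,1)$, and take a code as in the definition of achievability. Choose the messages $M,M'$ independently and uniformly, and apply the isometry (1) to each input. Since Alice acts only on $T_A$, the systems $M$, $M'$, and $T_B$ are in a product state. By Fano's inequality,

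$$
n(1-\delta)(R-\delta)-1\le H(B^n)-H(B^n|M) \tag{5}
$$

and

$$
\begin{aligned}
n(1-\delta)(R'-\delta)-1&\le I(M';MT_BB^n)=I(M';B^n|MT_B)\\
&\le I(M'T_B;B^n|M)\\
&\le H(B^n|M)+H(B^n|E^nM).
\end{aligned}\tag{6}
$$

The last step is Lemma 2 for $\mathcal N^{\otimes n}$. The entangled resource has now disappeared, and three entropies remain.

Let $J$ be uniform on $[n]$ and independent of everything else. Measure $E_1,\dots,E_{J-1}$ to obtain $Y^{J-1}$, and put

$$
U=(J,M,Y^{J-1}),\qquad (A,B,E)=(A_J,B_J,E_J).
$$

These measurements do not act on the $J$th channel use. Hence $\omega_{UA}$ is an input ensemble, and $\omega_{UBE}$ is its image under $V$. The chain rule and data processing give

$$
H(B^n)\le\sum_i H(B_i)=nH(B|J)\le nH(B), \tag{7}
$$

$$
H(B^n|M)=\sum_iH(B_i|MB^{i-1})\ge\sum_iH(B_i|MY^{i-1})=nH(B|U), \tag{8}
$$

$$
H(B^n|E^nM)\le\sum_iH(B_i|E^nM)\le\sum_iH(B_i|E_iMY^{i-1})=nH(B|EU). \tag{9}
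$$

In (8) we prepare $B^{i-1}$ from $Y^{i-1}$. In (9) we obtain $Y^{i-1}$ from $E^{i-1}$.

The entropy $H(B^n|M)$ occurs with opposite signs in (5) and (6), so we match it exactly. Using an independent coin, let $X$ equal $U$ with probability $\lambda$, and a new erasure symbol otherwise. Then

$$
H(B|X)=\lambda H(B|U)+(1-\lambda)H(B).
$$

By (7) and (8), $nH(B|U)\le H(B^n|M)\le H(B^n)\le nH(B)$. So there is a $\lambda\in[0,1]$ with

$$
nH(B|X)=H(B^n|M). \tag{10}
$$

Moreover, $H(B|EU)\le H(B|EX)$, because $X$ is generated from $U$. Substituting this, (7), (9), and (10) into (5) and (6) yields

$$
\begin{aligned}
(1-\delta)(R-\delta)-\tfrac1n&\le H(B)-H(B|X),\\
(1-\delta)(R'-\delta)-\tfrac1n&\le H(B|X)+H(B|EX).
\end{aligned}
$$

The positive parts of the left-hand sides therefore form a point of $\mathcal S(\mathcal N)$. Let $n\to\infty$ and then $\delta\to0$. By Lemmas 4 and 3, $(R,R')\in\mathcal S(\mathcal N)=\mathcal R_{\mathrm{EA*}}(\mathcal N)$. ∎

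#### Direct part

Here $\mathcal N$ may be any finite-dimensional channel. We use two known facts about projectors, both proved in the Appendix. The first is Sen's union bound [14]. The second is a case of the direct part of the quantum Stein lemma [18].

**Lemma 5.** *Let $\rho$ be a state, let $\Pi_1,\dots,\Pi_k$ be projectors, and put $\eta=\sum_j\mathrm{Tr}[(\mathbb 1-\Pi_j)\rho]$. Then*

$$
\mathrm{Tr}[\Pi_k\cdots\Pi_1\,\rho\,\Pi_1\cdots\Pi_k]\ge1-2\sqrt\eta .
$$

**Lemma 6.** *For every state $\omega_{WZ}$ and every $\delta>0$, there are projectors $\Pi_n$ on $W^nZ^n$ with*

$$
\mathrm{Tr}[\Pi_n\,\omega_{WZ}^{\otimes n}]\to1,\qquad
\mathrm{Tr}[\Pi_n(\omega_W\otimes\omega_Z)^{\otimes n}]\le2^{-n(I(W;Z)-2\delta)} .
$$

Fix $p_X$, $\varphi$, and $\mathcal F^{(x)}$ as in (3), and fix $\delta>0$. Since $X$ and $G_2$ are independent, $I(G_2;B|X)=I(G_2;XB)$. Let $P$ and $Q$ be the projectors of Lemma 6 for $(W,Z)=(X,B)$ and $(W,Z)=(G_2,XB)$, respectively. Set

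$$
L=\big\lceil2^{n(I(X;B)-3\delta)}\big\rceil,\qquad L'=\big\lceil2^{n(I(G_2;XB)-3\delta)}\big\rceil .
$$

*Encoding.* Draw $L$ codewords $x^n(m)$ independently from $p_X^{\otimes n}$. Alice and Bob share $L'$ independent blocks, each in the state $\varphi^{\otimes n}$. Denote Bob's halves by $T_1,\dots,T_{L'}$. To send $(m,m')$, Alice applies $\bigotimes_i\mathcal F^{(x_i(m))}$ to her half of block $m'$ and transmits the result.

*Decoding.* Bob writes the codewords into local registers $C_1,\dots,C_L$ and proceeds as follows.

1. For $k=1,\dots,L$, he measures $\{P,\mathbb 1-P\}$ on $C_kB^n$. He stops at the first outcome $P$ and sets $\hat m=k$.
2. If he has the assistance, then for $j=1,\dots,L'$, he measures $\{Q,\mathbb 1-Q\}$ on $T_jC_{\hat m}B^n$. He stops at the first outcome $Q$ and sets $\hat m'=j$.

If no test in a step accepts, he sets that estimate to 1. Step 1 uses no entanglement and serves as the unassisted decoder. Consequently, $P^*_{e|m,m'}\le P_{e|m,m'}$.

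*Error analysis.* Fix $(m,m')$. The codebook enters only through the initial state of Bob's registers and $B^n$. By linearity, we may compute the expected error on the average $\bar\rho$ of this state over codebooks.

In $\bar\rho$, the systems $C_mT_{m'}B^n$ are in the state $\omega_{XG_2B}^{\otimes n}$. The other registers are in product with them, with each $C_k$ in the state $\omega_X^{\otimes n}$ and each $T_j$ in the state $\omega_{G_2}^{\otimes n}$.

Decoding succeeds if the successive outcomes are

$$
\underbrace{\mathbb 1-P,\dots,\mathbb 1-P}_{m-1},\ P,\ \underbrace{\mathbb 1-Q,\dots,\mathbb 1-Q}_{m'-1},\ Q ,
$$

each on its own registers, with $\hat m=m$ in Step 2. By Lemma 6, the sum $\eta$ for this list and the state $\bar\rho$ is at most

$$
\eta_n=\mathrm{Tr}[(\mathbb 1-P)\omega_{XB}^{\otimes n}]+\mathrm{Tr}[(\mathbb 1-Q)\omega_{G_2XB}^{\otimes n}]+(L-1)2^{-n(I(X;B)-2\delta)}+(L'-1)2^{-n(I(G_2;XB)-2\delta)} .
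$$

The first two terms tend to zero, and each of the last two is at most $2^{-n\delta}$. Lemma 5 thus bounds the expectation of $P_{e|m,m'}$ by $2\sqrt{\eta_n}\to0$.

*Expurgation.* Fix a codebook whose assisted error, averaged over $(m,m')$, is at most $2\sqrt{\eta_n}$. Keep the $\lceil L/2\rceil$ values of $m$ with the smallest average error. For each of them, keep the $\lceil L'/2\rceil$ values of $m'$ with the smallest error. By Markov's inequality, applied twice, every retained pair satisfies

$$
P^*_{e|m,m'}\le P_{e|m,m'}\le8\sqrt{\eta_n}.
$$

Renumber the retained messages. The numbering of $m'$ may depend on $m$, which is harmless because the assisted decoder recovers both. The resulting rates are at least $I(X;B)-3\delta-1/n$ and $I(G_2;B|X)-3\delta-1/n$. Since $\delta$ is arbitrary, every pair in (2) is achievable. This completes the proof of Theorem 1. ∎

## V. Example

A classical channel already shows why the converse cannot simply take $X=U$. Consider the binary symmetric channel with crossover probability $q\in(0,\frac12)$, where $Y$ records the input and output bits. Let $n=2$, let $M$ be constant, and send a uniform bit $M'$ twice. With $h_2$ the binary entropy,

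$$
H(B^2|M)=1+h_2\big(2q(1-q)\big)>1+h_2(q)=2H(B|U),
$$

while $H(B^2|E^2M)=-2h_2(q)=2H(B|EU)$.

Thus the excess-rate bound of the ensemble indexed by $U$ is smaller than the bound (6) per channel use. The reason is that $Y_1$ reveals more about $B_2$ than $B_1$ does. Retaining $U$ only with probability

$$
\lambda=\frac{1-h_2\big(2q(1-q)\big)}{1-h_2(q)}
$$

removes this surplus and gives (10).

## VI. Summary and Discussion

We have reproved the capacity theorem of [8] for all finite-dimensional entanglement-breaking channels, under the maximal error criterion. The converse uses only average errors, so the region is the same under the average error criterion.

### A. Single-Letterization

Formula (4) describes the capacity region by at most $d_A^2+1$ input states and their probabilities, with no quantum auxiliary to optimize. In the form (2), the construction of Lemma 3 gives a pure state $\varphi$ with local dimensions at most $d_A^{\,d_A^2+1}$. A separate statement, [8, Lemma 5], gives the smaller bound $d_A(d_A^2+1)$. That bound is not part of Theorem 1, and we neither use nor reprove it.

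### B. Entanglement-Breaking Channels

The hypothesis on the channel enters only in (8) and (9). It supplies a classical variable that is at least as informative as Bob's output and at most as informative as the environment. The same variable can therefore replace the past outputs in one inequality and the past environments in the other. Every other step holds for an arbitrary finite-dimensional channel.

## Appendix: Projector Estimates

Let $\|\cdot\|$ denote the Hilbert–Schmidt norm.

### 1. Proof of Lemma 5

This is Sen's argument [14, Lemmas 2 and 3]. Put $v_0=\sqrt\rho$ and $v_j=\Pi_jv_{j-1}$. The two terms on the right of

$$
v_0-v_j=(\mathbb 1-\Pi_j)v_0+\Pi_j(v_0-v_{j-1})
$$

are orthogonal. Hence $\|v_0-v_j\|^2\le\mathrm{Tr}[(\mathbb 1-\Pi_j)\rho]+\|v_0-v_{j-1}\|^2$, and by induction,

$$
\|\sqrt\rho-\Pi_k\cdots\Pi_1\sqrt\rho\|^2\le\eta. \tag{A1}
$$

Thus $\|v_k\|\ge1-\sqrt\eta$. The trace in the lemma equals $\|v_k\|^2\ge2\|v_k\|-1\ge1-2\sqrt\eta$. ∎

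### 2. Proof of Lemma 6

We follow the method of Bjelaković and Siegmund-Schultze [19]. Put $\rho=\omega_{WZ}^{\otimes n}$ and $\sigma=(\omega_W\otimes\omega_Z)^{\otimes n}$. Let $\Lambda$ be the spectral projector of $\rho$ for eigenvalues at least $2^{-n(H(WZ)+\delta)}$. Let $\Gamma$ be the spectral projector of $\sigma$ for eigenvalues at most $2^{-n(H(W)+H(Z)-\delta)}$.

Measured in the state $\rho$, each of the observables $-\log\rho$ and $-\log\sigma$ is a sum of $n$ i.i.d. variables, with means $H(WZ)$ and $H(W)+H(Z)$, respectively. The kernels of $\rho$ and $\sigma$ have probability zero. By the law of large numbers, $\mathrm{Tr}[\Lambda\rho]\to1$ and $\mathrm{Tr}[\Gamma\rho]\to1$.

Let $\Pi_n$ project onto the range of $\Gamma\Lambda$. Then $\Pi_n\le\Gamma$ and $\operatorname{rank}\Pi_n\le\operatorname{rank}\Lambda\le2^{n(H(WZ)+\delta)}$. Therefore

$$
\mathrm{Tr}[\Pi_n\sigma]\le2^{n(H(WZ)+\delta)}\,2^{-n(H(W)+H(Z)-\delta)}=2^{-n(I(W;Z)-2\delta)} .
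$$

Since $(\mathbb 1-\Pi_n)\Gamma\Lambda=0$, inequality (A1) gives

$$
\mathrm{Tr}[(\mathbb 1-\Pi_n)\rho]=\big\|(\mathbb 1-\Pi_n)(\sqrt\rho-\Gamma\Lambda\sqrt\rho)\big\|^2\le\mathrm{Tr}[(\mathbb 1-\Lambda)\rho]+\mathrm{Tr}[(\mathbb 1-\Gamma)\rho],
$$

which tends to zero. ∎
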